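\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PS}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\Ah}{\widehat{\mathcal{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\poly}{\mathrm{poly}}

\title{Optimizing Password Policies for All Guessing Budgets\\ When Users Have Limited Patience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A password policy should minimize the fraction of accounts that an attacker can crack with $k$ guesses. Blocki, Komanduri, Procaccia and Sheffet showed that for arbitrary user preferences this is NP-hard, and that no single policy need be within a constant factor of optimal for all $k$. We show that one parameter governs both obstacles: the number $r$ of passwords a user will try before giving up. Our main result is that a deterministic blocklist of maximum min-entropy, which is computable in polynomial time from the preferences, is within a factor $r+1$ of every policy for every $k$ simultaneously. The factor tends to $r$ as the optimum tends to zero. For every integer $r\ge2$ and $\epsilon>0$, a policy with factor $r-\epsilon$ for all $k$ need not exist, and achieving $r-\epsilon$ for one given $k$ is NP-hard. Against attacks from a class of bounded VC dimension we obtain a weaker guarantee of the same kind from a number of samples that depends neither on $k$ nor on the number of passwords. Under standard complexity assumptions we also answer, in the negative, the technical questions with which Blocki et al.\ close their paper.
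\end{abstract}

\section{Introduction}

Consider an administrator who discovers that many of her users have chosen \texttt{123456}, and bans it. Some of them move to \texttt{1234567}, which already had users of its own and now becomes too popular. She bans that as well, and a larger crowd moves on. When should she stop? The answer appears to depend on whom she fears. An online attacker has a handful of guesses, so he cares only about the most popular passwords. An attacker who has stolen the password hashes has billions of guesses, and cares about the bulk of the distribution. She must face both with one policy.

Blocki, Komanduri, Procaccia and Sheffet~\cite{BKPS} turned this into an optimization problem. A policy is a set $\A$ of allowed passwords, each user takes her favorite password in $\A$, and $p(k,\A)$ is the total probability of the $k$ most popular choices. For policies that are unions of given sets, they minimized $p(k,\A)$ efficiently when $k$ is constant. For large $k$ and arbitrary preferences they proved NP-hardness. They also showed that a \emph{universal} policy, one that is within a constant factor of optimal for all $k$, may not exist. They asked whether a mild assumption could restore universality. This paper addresses the following form of their question:

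\begin{quote}
\emph{Which property of users determines whether one efficiently computable policy can be nearly optimal against every guessing budget?}
\end{quote}

Their counterexample uses people who follow one another through almost the entire password space, however often they are rejected. We show that such persistence is the only obstruction, and we determine its cost up to an additive $1$ in the approximation factor.

\subsection{Our Model}

\noindent\textbf{Goal.} We want one policy that approximately minimizes $p(k,\A)$ for all $k$. We also track the \emph{retention} of a policy, which is the fraction of users who manage to register. Security is measured among the users who register.

\smallskip
\noindent\textbf{User model.} Each user has an ordered list of passwords. She takes the first allowed one, and leaves if there is none. The population has \emph{patience $r$} if all lists have length at most $r$. For our algorithms it is enough that this holds in expectation, in a sense defined in Section~\ref{sec:model}. The contents of the lists are arbitrary, so a user's second attempt may be a predictable variant of her first. The two models of~\cite{BKPS} are the endpoints of this scale. Lists of length one give their \emph{normalization model}, and lists containing all passwords give their \emph{ranking model}.

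\smallskip
\noindent\textbf{Policy structure.} Our algorithms output a blocklist that is fixed, public, and the same for all users. We compare it with arbitrary sets of allowed passwords, and hence with every policy that can be built from composition rules.

\subsection{Our Results}

Let $\Ah$ be a policy that minimizes $p(1,\cdot)$, that is, one of maximum min-entropy. Our main result (Theorem~\ref{thm:main}) says that under patience $r$,
\begin{equation}\label{eq:intro}
p(k,\A)\ \ge\ 1-\Bigl(1-\frac{p(1,\Ah)}{r}\Bigr)^{k}\qquad\text{for every policy $\A$ and every $k$.}
\end{equation}
Since $p(k,\Ah)\le k\,p(1,\Ah)$, it follows that $\Ah$ is a universal $(r+1)$-approximation. When the optimum is $q<1$, the factor is also at most $r/(1-q)$. Usability can be built in: for any $\alpha$, the same algorithm competes with all policies of retention at least $\alpha$ while retaining at least $\frac{r}{r+1}\alpha$.

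Inequality~\eqref{eq:intro} also bears on the choice of security measure. For a fixed distribution, min-entropy can be arbitrarily far from Shannon entropy. After optimizing over policies the two differ by at most $\log_2(er)$ bits, and $\Ah$ is that close to optimal for both (Corollary~\ref{cor:entropy}).

The factor $r$ is tight in two senses. A universal $(r-\epsilon)$-approximation may not exist (Theorem~\ref{thm:impossible}). An $(r-\epsilon)$-approximation for a single given $k$ is NP-hard to find (Theorem~\ref{thm:hard}). Both statements hold for every integer $r\ge2$, even when the optimum is arbitrarily small.

In Section~\ref{sec:extremes} we settle the two enumerated open questions of~\cite{BKPS}, which concern the endpoints of the scale. Table~\ref{tab:results} summarizes the complexity results.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{1.9in}|p{1.55in}|p{2.35in}|}
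\hline
\textbf{Setting} & \textbf{Achievable factor} & \textbf{Ruled out}\\
\hline
Patience $r$, all $k$ at once & $r+1$ (Cor.~\ref{cor:universal}) & $r-\epsilon$, unconditionally (Thm.~\ref{thm:impossible})\\
\hline
Patience $r$, given $k$, optimum at most $q$ & $r/(1-q)$ (Thm.~\ref{thm:main}) & $r-\epsilon$ for each fixed $q>0$, unless $\mathrm{P}=\mathrm{NP}$ (Thm.~\ref{thm:hard})\\
\hline
Ranking model, positive rules & $\max\{1,\epsilon k\}$ (from~\cite{BKPS}) & $O(1)$ unless $\mathrm{P}=\mathrm{NP}$; computable $o(k)$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Thm.~\ref{thm:ranking})\\
\hline
Normalization model, $m$ negative rules, $k=1$ & $1$, by trying all $2^m$ sets of rules & $m^{1-\epsilon}$ unless $\mathrm{P}=\mathrm{NP}$; exact in time $2^{o(m)}$ under ETH (Thm.~\ref{thm:negative})\\
\hline
\end{tabular}
\caption{Complexity results when preferences are known. The lower bounds in the first two rows are for integers $r\ge2$.}
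\label{tab:results}
\end{table}

Finally, Section~\ref{sec:sampling} treats unknown preferences. We analyze a natural procedure: attack the current policy, ban the most efficient dictionary found, and repeat. For constant retention parameters, $O(r/\epsilon)$ rounds give a policy on which every $k$-guess attack from the given class succeeds with probability at most $O(r)\,p(k,\A)+\epsilon$. Here $\A$ is any policy that meets the retention target. The number of samples depends on the VC dimension of the class, and not on $k$.

\subsection{Related Work}

The closest work is~\cite{BKPS}. Algorithm~\ref{alg:ban} is their IterativeElimination algorithm, applied to single passwords and given a retention constraint. Claim~\ref{clm:chain} is their argument that it is optimal for $k=1$. Our contribution to its analysis is Lemma~\ref{lem:flatten}, which relates $k=1$ to all other $k$. For the two problems in Section~\ref{sec:extremes}, they proved hardness of approximation for \emph{some} constant factor, assuming respectively the Unique Games Conjecture and that NP has no efficient randomized algorithms. We know of no later improvement.

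Pliam~\cite{Pliam} and Bonneau~\cite{Bonneau} explain why different guessing measures cannot be substituted for one another on a fixed distribution. For $r=1$, Lemma~\ref{lem:flatten} is close to the familiar step of discarding heavy outcomes to raise min-entropy, as in smooth entropy~\cite{RW}. For $r>1$ the discarded probability reappears on other passwords and can set off further bans. Markert et al.~\cite{Markert} observed such effects for PINs, where security rises and falls as the blocklist grows. Johnson et al.~\cite{Skeptic} compare policies under several specific models of how rejected users choose again.

Other proposals let the server's decision depend on earlier registrations~\cite{SHM,MM}, or randomize the rules shown to each user~\cite{KMCS}. Our upper and lower bounds concern fixed policies, as in~\cite{BKPS}. Tan et al.~\cite{Tan} give experimental support for blocklists and for banning the early guesses of a cracking model. Our sampling algorithm iterates the latter idea, and its test-and-repair loop resembles the one used for multicalibration~\cite{HKRR}.

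Short preference lists are an established model in assortment optimization~\cite{FPT,AFLS}, where the objective is revenue and where reductions from independent set also appear~\cite{AFLS}. Simulating many copies of a circuit by a cascade, as in the proof of Theorem~\ref{thm:hard}, is a technique known from target set selection~\cite{Chen}.

\section{A Model of Users with Limited Patience}\label{sec:model}

Let $\PS$ be a set of $N$ passwords. A \emph{list} is a nonempty sequence of distinct passwords, and a random user has a list $\ell$ drawn from a distribution $\D$. For $\A\subseteq\PS$, let $\ell(\A)$ be the first entry of $\ell$ that lies in $\A$, or $\bot$ if there is none. The \emph{retention} of $\A$ is $Z(\A)=\Pr[\ell(\A)\ne\bot]$. A \emph{policy} is a set $\A$ with $Z(\A)>0$. For $W\subseteq\PS$ we define
\[
\Pr[W\mid\A]=\frac{\Pr[\ell(\A)\in W]}{Z(\A)},\qquad p(k,\A)=\max_{|W|\le k}\Pr[W\mid\A].
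\]
The same distribution arises if nobody leaves, and a user who exhausts her list instead starts over with an independent list from $\D$.

Banning other passwords can only raise the numerator of $\Pr[w\mid\A]$ and lower its denominator. Hence, for policies $\B\subseteq\A$ and $w\in\B$,
\begin{equation}\label{eq:mono}
\Pr[w\mid\A]\le\Pr[w\mid\B]\qquad\text{and}\qquad Z(\B)\le Z(\A).
\end{equation}

We say that $\D$ has \emph{patience $r$}, for a real number $r\ge1$, if
\[
\E\bigl[\,|\ell|-|\sigma|+1 \bigm| \ell\text{ begins with }\sigma\,\bigr]\le r
\]
for every nonempty prefix $\sigma$ of positive probability. In words, whatever a user has tried so far, she has at most $r$ attempts left in expectation, counting the current one. This holds if all lists have length at most $r$. It also holds if, after every history of rejections, the user quits with probability at least $1/r$.

Let $\rem(\ell,\A)$ be the number of entries of $\ell$ from $\ell(\A)$ to the end, inclusive, and let it be $0$ if $\ell(\A)=\bot$. Call an event \emph{$\A$-determined} if it is a union of events of the form ``$\ell$ begins with $\sigma$'', where the last entry of $\sigma$ is its only entry in $\A$. These events are disjoint, and on each of them $\rem(\ell,\A)=|\ell|-|\sigma|+1$. So under patience $r$, every $\A$-determined event $E$ satisfies
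\begin{equation}\label{eq:patience}
\E[\rem(\ell,\A)\,\mathbf 1_E]\le r\Pr[E].
\end{equation}

Given rules $R_1,\dots,R_m\subseteq\PS$, a \emph{positive rules} policy is a union of rules and a \emph{negative rules} policy is the complement of such a union. With \emph{singleton rules}, every policy is available. In Sections~\ref{sec:main} and~\ref{sec:extremes} the input specifies $\D$ explicitly, for example as the lists of $n$ users.

\section{Patience Model: Complexity Results}\label{sec:main}

\subsection{Singleton Rules: Efficient Algorithm for All $k$}

Algorithm~\ref{alg:ban} repeatedly bans the most popular password and returns the best policy it has seen. It is told neither $k$ nor $r$. It runs for at most $N$ steps, and its output is well defined because $Z(\PS)=1$.

\begin{algorithm}[ht]
\caption{IterativeElimination with a retention floor}\label{alg:ban}
\begin{algorithmic}
\State \textbf{Input:} distribution $\D$, floor $\beta\in[0,1]$
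\State $\A_0\gets\PS$, $i\gets0$
\While{$Z(\A_i)>0$}
\State $w_i\gets$ a password maximizing $\Pr[w\mid\A_i]$
\State $\A_{i+1}\gets\A_i\setminus\{w_i\}$, $i\gets i+1$
\EndWhile
\State \Return a policy $\Ah$ minimizing $p(1,\cdot)$ among the policies $\A_j$ with $Z(\A_j)\ge\beta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\D$ have patience $r$ and let $\Ah$ be the output of Algorithm~\ref{alg:ban}. Let $k\ge1$, let $\A$ be a policy, and put $q=p(k,\A)$. If $(1-q)Z(\A)\ge\beta$, which always holds when $\beta=0$, then
\[
q\ \ge\ 1-\Bigl(1-\frac{p(1,\Ah)}{r}\Bigr)^k .
\]
If moreover $q<1$, then
\[
p(k,\Ah)\ \le\ r\ln\frac1{1-q}\ \le\ \frac{rq}{1-q}.
\]
\end{theorem}

The proof has two steps. The first is the argument of~\cite{BKPS} for one guess.

\begin{claim}\label{clm:chain}
Every policy $\B$ with $Z(\B)\ge\beta$ satisfies $p(1,\Ah)\le p(1,\B)$.
\end{claim}
\begin{proof}
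Let $\A_i$ be the last set in the sequence that contains $\B$. Then $Z(\A_i)\ge Z(\B)>0$, so $\A_i$ is a candidate for the output and $w_i$ is defined. By the choice of $i$ we have $w_i\in\B$. Now \eqref{eq:mono} gives $p(1,\A_i)=\Pr[w_i\mid\A_i]\le\Pr[w_i\mid\B]\le p(1,\B)$.
\end{proof}

The second step shows that a policy that resists $k$ guesses contains a policy in which \emph{every} password is unpopular. We start from $\A$ and ban the most popular password $k$ times. Each ban displaces users, who may pile up on another password and cause it to be banned in turn. However, every displaced user originally held one of these $k$ passwords, so at most a $q$ fraction of the registered users ever move. Each of them joins at most $r$ piles on average. Hence one of the $k$ piles has size at most about $rq/k$. A potential function gives the exact bound.

\begin{lemma}\label{lem:flatten}
Let $\D$ have patience $r$, and let $\A$ be a policy with $q=p(k,\A)<1$. There is a policy $\B\subseteq\A$ such that
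\[
Z(\B)\ge(1-q)Z(\A)\qquad\text{and}\qquad\Bigl(1-\frac{p(1,\B)}r\Bigr)^k\ge1-q .
\]
\end{lemma}
\begin{proof}
Let $\B_0=\A$. For $0\le j<k$, let $v_j$ be a most popular password under $\B_j$ and let $\B_{j+1}=\B_j\setminus\{v_j\}$. Let $U_j$ be the event $\ell(\A)\in\B_j$, which says that the user still holds her original password. Since $|\A\setminus\B_j|\le k$,
\begin{equation}\label{eq:undisturbed}
Z(\B_j)\ge\Pr[U_j]\ge(1-q)Z(\A)>0\qquad(0\le j\le k).
\end{equation}
In particular, each $\B_j$ is a policy and the process is well defined. Set
\[
\Phi_j=r\Pr[U_j]+\E\bigl[\rem(\ell,\B_j)\,\mathbf 1_{\neg U_j}\bigr].
\]
Thus an undisturbed user counts $r$, and any other user counts her remaining attempts. We have $\Phi_0=rZ(\A)$, and $\Phi_k\ge r(1-q)Z(\A)$ by \eqref{eq:undisturbed}.

First we show that $\Phi_j\le rZ(\B_j)$. Consider the event that $\ell(\B_j)\ne\bot$ and $U_j$ fails. It says that $\ell(\B_j)$ exists and is preceded in $\ell$ by an entry of $\A$, so it is $\B_j$-determined. Its probability is $Z(\B_j)-\Pr[U_j]$. By \eqref{eq:patience}, the second term of $\Phi_j$ is at most $r(Z(\B_j)-\Pr[U_j])$, as required.

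Next we show that $\Phi_j-\Phi_{j+1}\ge\Pr[\ell(\B_j)=v_j]$. Only users with $\ell(\B_j)=v_j$ change their contribution. Each such user outside $U_j$ loses at least one remaining attempt. The ones inside $U_j$ form the $\A$-determined event $\ell(\A)=v_j$. Each of them contributed $r$, and now contributes $\rem(\ell,\B_{j+1})\le\rem(\ell,\A)-1$. By \eqref{eq:patience}, this is at most $r-1$ on average over that event.

Let $\B$ minimize $p(1,\cdot)$ among $\B_0,\dots,\B_{k-1}$. The two inequalities give
\[
\Phi_{j+1}\le\Phi_j-p(1,\B_j)\,Z(\B_j)\le\Bigl(1-\frac{p(1,\B)}r\Bigr)\Phi_j .
\]
Therefore $r(1-q)Z(\A)\le\Phi_k\le(1-p(1,\B)/r)^k\,rZ(\A)$. The bound on $Z(\B)$ is \eqref{eq:undisturbed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $q=1$ is trivial. Otherwise Lemma~\ref{lem:flatten} gives a policy $\B$ with $Z(\B)\ge\beta$, and Claim~\ref{clm:chain} gives $p(1,\Ah)\le p(1,\B)$. This proves the first inequality. It implies $1-q\le\exp(-k\,p(1,\Ah)/r)$, and so $p(k,\Ah)\le k\,p(1,\Ah)\le r\ln\frac1{1-q}$. The last inequality is $\ln x\le x-1$.
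\end{proof}

\begin{corollary}\label{cor:universal}
Let $\D$ have patience $r$, let $\alpha\in[0,1]$, and run Algorithm~\ref{alg:ban} with $\beta=\frac r{r+1}\alpha$. Then $Z(\Ah)\ge\frac r{r+1}\alpha$, and $p(k,\Ah)\le(r+1)\,p(k,\A)$ for every $k$ and every policy $\A$ with $Z(\A)\ge\alpha$.
\end{corollary}
\begin{proof}
Let $q=p(k,\A)$. If $q>\frac1{r+1}$ there is nothing to prove. Otherwise $(1-q)Z(\A)\ge\beta$ and $\frac r{1-q}\le r+1$, so Theorem~\ref{thm:main} applies.
\end{proof}

The policy obtained with $\beta=0$ is also nearly optimal for other measures. Write $H(\A)$ for the Shannon entropy of $\Pr[\,\cdot\mid\A]$ and $H_\infty(\A)=-\log_2p(1,\A)$ for its min-entropy. Let $\mu(\A)=\sum_{k\ge0}(1-p(k,\A))$ be the expected number of guesses made by an optimal attacker.

\begin{corollary}\label{cor:entropy}
Let $\D$ have patience $r$ and let $\beta=0$. For every policy $\A$,
\[
\mu(\A)\le2r\,\mu(\Ah)\qquad\text{and}\qquad H(\A)\le H_\infty(\Ah)+\log_2(er)\le H(\Ah)+\log_2(er).
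\]
\end{corollary}
\begin{proof}
Let $t=p(1,\Ah)$. Theorem~\ref{thm:main} gives $\mu(\A)\le\sum_{k\ge0}(1-t/r)^k=r/t$, whereas $\mu(\Ah)\ge\sum_{k\ge0}\max\{0,1-kt\}\ge1/(2t)$. The rank of a random password is a positive integer with mean $\mu(\A)$. Among such variables the geometric one has the largest entropy, which is at most $\log_2(e\,\mu(\A))\le\log_2(er/t)$.
\end{proof}

We can also drop the assumption on users and restrict the competing policy instead.

\begin{corollary}\label{cor:ranking}
In the ranking model there is a polynomial time algorithm that, given the rankings and $k$, finds a policy $\A'$ with the following property. For every integer $r$ and every policy $\A$ that allows one of the top $r$ passwords of each user, $p(k,\A')\le(r+2)\,p(k,\A)$.
\end{corollary}
\begin{proof}
For each $r\le N$, truncate the rankings to length $r$ and compute the sequence $\A_0,\A_1,\dots$ of Algorithm~\ref{alg:ban}. Among all these policies, return the one with the least $p(k,\cdot)$ under the full rankings.

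Fix $r$ and $\A$. We may assume $r\le N$ and $q=p(k,\A)\le\frac1{r+1}$. Truncation leaves $Z(\A)=1$ and does not change $q$. Theorem~\ref{thm:main} with $\beta=1-q$ shows that, under the truncated lists, some $\A_i$ has $Z(\A_i)\ge1-q$ and $p(k,\A_i)\le(r+1)q$. Restoring the full rankings returns at most a $q$ fraction of the users, and they add at most $q$.
\end{proof}

\subsection{Singleton Rules: Impossibility of a Universal Factor Below $r$}

We next show that no choice of policy does substantially better. The basic gadget is a \emph{belt} of length $L$. It has passwords $b_1,\dots,b_L$ and one user for each integer $i$ with $2-r\le i\le L$, so $L+r-1$ users in all. User $i$ lists, in increasing order, the passwords $b_t$ with $i\le t\le i+r-1$ and $1\le t\le L$.

If the whole belt is allowed, $b_1$ has $r$ users and every other password has one. Banning $b_1$ only moves the pile: under any policy that meets the belt, the allowed password of lowest index has exactly $r$ users.

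\begin{theorem}\label{thm:impossible}
For every integer $r\ge2$ and every $\epsilon>0$ there is a distribution over lists of length at most $r$ with the following property. For every policy $\A$ there are $k\ge1$ and a policy $\A'$ such that $p(k,\A')\le\epsilon$ and $p(k,\A)>(r-\epsilon)\,p(k,\A')$.
\end{theorem}
\begin{proof}
Let $h$ be a large integer. Put $J=(r-1)h$, $M_j=(rh)^j$ and $n_j=(h+j)\,rM_{J+1}$. For $0\le j\le J$, component $j$ consists of $M_j$ disjoint belts with $n_j/M_j$ users each. Let $\C_j$ be its set of passwords. The components are disjoint and together make up $\PS$. Each user of component $j$ has probability proportional to $(hJn_J)^j$. Thus all lower components together weigh at most $1/h$ times as much as one user of component $j$.

The policy $\C_j$ retains exactly the users of component $j$, so
\begin{equation}\label{eq:component}
p(M_{j+1},\C_j)\le\frac{M_{j+1}+(r-1)M_j}{n_j}\le\frac{h+1}h\cdot\frac{M_{j+1}}{n_j}\le\frac1h .
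\end{equation}
Fix $\A$, and let $j$ be the largest index with $\A\cap\C_j\neq\emptyset$. At least one user of component $j$ is retained, so $p(k,\A)\ge\frac h{h+1}\,p(k,\A\cap\C_j)$ for all $k$.

\emph{Case 1: $j\ge1$.} Take $k=M_j$ and $\A'=\C_{j-1}$. Suppose that $\A$ meets $M'$ belts of component $j$. Then $M'\le k$ passwords hold $rM'$ of the at most $M'n_j/M_j$ retained users of this component. Hence $p(k,\A\cap\C_j)\ge rM_j/n_j$. Since $n_{j-1}/n_j\ge\frac h{h+1}$, inequality~\eqref{eq:component} gives $p(k,\A)\ge r\bigl(\frac h{h+1}\bigr)^3p(k,\A')$.

\emph{Case 2: $j=0$.} Take $k=M_{J+1}\le n_0$ and $\A'=\C_J$. At most $n_0$ passwords are in use under $\A$, so $p(k,\A)\ge k/n_0=rk/n_J$. By \eqref{eq:component}, $p(k,\A)\ge r\frac h{h+1}\,p(k,\A')$.

Taking $h$ large enough completes the proof.
\end{proof}

A single belt also shows that $\log_2(er)$ in Corollary~\ref{cor:entropy} is the right gap between the best Shannon entropy and the best min-entropy, for integer $r$. Give user $i$ weight $\lambda^i$, where $\lambda<1$. Every policy then has $p(1,\A)\ge1-\lambda^r$. As $L\to\infty$ and then $\lambda\to1$, the best min-entropy is therefore at most $\log_2\frac1{r(1-\lambda)}+o(1)$. The distribution with no bans is geometric with its first $r$ values merged, and has entropy $\log_2\frac e{1-\lambda}-o(1)$.

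\subsection{Singleton Rules: Hardness of Approximation Below $r$}

If $k$ is given, an optimal policy exists, and one might hope to approach it efficiently. For $r=1$ this can be done exactly~\cite{BKPS}. For larger $r$, knowing $k$ gives essentially no advantage in the worst case.

\begin{theorem}\label{thm:hard}
Fix an integer $r\ge2$ and $0<\epsilon<1$. Given $n$ lists of length at most $r$, an integer $k$ and a rational $0<\theta\le\epsilon$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Some policy $\A$ has $p(k,\A)\le\theta$ and $Z(\A)\ge1-\epsilon$.
\item Every policy $\A$ has $p(k,\A)>(r-\epsilon)\theta$.
\end{itemize}
\end{theorem}

The proof is in the appendix. It uses belts that widen very slowly. The number of piles then grows as they advance, while each pile stays almost $r$ times the normal size. We wire these belts into a circuit, so that stopping the piles cheaply requires a small hitting set.

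\section{Ranking and Normalization Models: Complexity Results}\label{sec:extremes}

We now turn to the two technical questions of~\cite{BKPS}. A \emph{hitting set} for a nonempty family $\Sets$ of nonempty subsets of $U$ is a subset of $U$ that meets every member of $\Sets$. We use the following known results.
\begin{enumerate}
\item[(H1)] For every constant $c>1$ it is NP-hard, given $(U,\Sets)$ and $s\ge1$, to distinguish instances that have a hitting set of size at most $s$ from instances that have none of size less than $cs$. This is the gap hardness of set cover; see~\cite{DS}.
\item[(H2)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, there are no computable functions $f,g$ and algorithm that runs in time $f(s)\,\poly(|U|,|\Sets|)$ and finds a hitting set of size at most $g(s)$ whenever one of size at most $s$ exists. Karthik, Laekhanukit and Manurangsi~\cite{KLM} prove this for the special case of dominating set.
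\item[(H3)] For every $\epsilon>0$, the independence number of a $g$-vertex graph is NP-hard to approximate within $g^{1-\epsilon}$~\cite{Zuckerman}. Under the Exponential Time Hypothesis (ETH) it cannot be computed in time $2^{o(g)}$~\cite{IPZ}.
\end{enumerate}

\subsection{Positive Rules: Hardness of Approximation for Large $k$}

Blocki et al.\ asked whether positive rules in the ranking model admit a constant-factor approximation when $k$ is part of the input. Their exact algorithm for $j=\min\{k,\lceil1/\epsilon\rceil\}$ guesses gives the factor $\max\{1,\epsilon k\}$ in polynomial time for every fixed $\epsilon>0$, because $p(j,\A)\le p(k,\A)\le\frac kj\,p(j,\A)$. The linear dependence on $k$ cannot be avoided.

\begin{theorem}\label{thm:ranking}
Consider the problem of finding a policy that minimizes $p(k,\A)$ in the ranking model with singleton rules, a special case of positive rules. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm achieves a constant factor. Unless $\mathrm{FPT}=\mathrm W[1]$, none achieves a factor $\rho(k)$ for a computable function $\rho(k)=o(k)$.
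\end{theorem}
\begin{proof}
Let $(U,\Sets)$ and $k$ be given. For each $e\in U$, let $X_e$ consist of a password $z_e$ and passwords $x_{e,S,j}$ for all $S\in\Sets$ containing $e$ and all $j\in[k^2]$. Add passwords $y_{e,i}$ for $e\in U$ and $i\in[k]$, and fix a global order on all passwords. There are $n=k|U|+k^2|\Sets|$ users.
\begin{itemize}
\item User $(e,i)$ ranks $z_e$ first, then the rest of $X_e$ in the global order, then $y_{e,i}$, then everything else.
\item User $(S,j)$ ranks $\{x_{e,S,j}:e\in S\}$ first, then everything else in the global order.
\end{itemize}

Suppose that $X$ is a hitting set of size at most $s$. Allow the sets $X_e$ with $e\in X$, and all the $y_{e,i}$. Each allowed $z_e$ has $k$ users and every other password has at most one. Hence $n\,p(k,\A)\le(s+1)k$.

Conversely, suppose that $n\,p(k,\A)<k^2$, and let $X=\{e:\A\cap X_e\ne\emptyset\}$. For each $e\in X$ the $k$ users $(e,i)$ share a password in $X_e$. The sets $X_e$ are disjoint, so $|X|<k$. If $X$ missed some $S\in\Sets$, all $k^2$ users $(S,j)$ would take the first allowed password in the global order, a contradiction. So $X$ is a hitting set of size less than $k$.

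Consequently, if $\rho(k)(s+1)<k$, then a $\rho(k)$-approximation yields a hitting set of size less than $k$ whenever one of size at most $s$ exists. For a constant integer $\rho$, take $k=3\rho s$ and apply (H1). For a computable $\rho(k)=o(k)$, which we may round up to an integer, take the least $k$ with $\rho(k)(s+1)<k$. This $k$ is a computable function of $s$, so (H2) applies.
\end{proof}

\subsection{Negative Rules: Hardness of Approximation for $k=1$}

Their other question is whether negative rules in the normalization model admit a constant-factor approximation, or an exact algorithm that is subexponential in $m$. The answers show that, even at $r=1$, it matters that Algorithm~\ref{alg:ban} is not required to express its output by the given rules.

\begin{theorem}\label{thm:negative}
Consider the minimum of $p(1,\A)$ in the normalization model with $m$ negative rules, on instances with $\poly(m)$ users and passwords. For every $\epsilon>0$ it is NP-hard to approximate this minimum within $m^{1-\epsilon}$. Under ETH it cannot be computed in time $2^{o(m)}$.
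\end{theorem}
\begin{proof}
Take a graph on $g$ vertices with independence number $a$. Each vertex $v$ has a set $W_v$ of $g+1$ passwords with one user each, and a password $b_v$ with $g(g+1)$ users. The $m=2g$ rules are
\[
R_v=\{b_v\}\cup W_v\qquad\text{and}\qquad R'_v=\{b_v\}\cup\bigcup_{u\text{ adjacent to }v}W_u .
\]
There are $g(g+1)^2$ users, so a policy that allows some $b_v$ has $p(1,\A)\ge\frac1{g+1}$.

Any other policy equals $\bigcup_{v\in I}W_v$ for a nonempty vertex set $I$, and has $p(1,\A)=\frac1{(g+1)|I|}$. For $v\in I$ the rule $R_v$ is inactive, so $R'_v$ is active. Hence $I$ is independent. Conversely, every nonempty independent set $I$ arises by activating $R'_v$ for $v\in I$ and $R_v$ for $v\notin I$. The minimum is therefore $\frac1{(g+1)a}$, and (H3) gives both claims.
\end{proof}

\section{Efficient Sampling Algorithms}\label{sec:sampling}

Now suppose that $\D$ is unknown. As in~\cite{BKPS}, a sample is obtained by showing a set $\A$ to a fresh user and observing $\ell(\A)$. An offline attacker may have far more guesses than we have samples. We therefore measure the attacker by the variety of dictionaries he can produce, and place no limit on their size.

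An \emph{attack class} assigns to each policy $\A$ a family $\F(\A)$ of nonempty sets of passwords, called dictionaries. We assume that every $\F(\A)$ has VC dimension at most $d$. Two examples are of interest.
\begin{itemize}
\item Take $M$ cracking programs, each of which is retrained for $\A$ and outputs a list of guesses. Their coins and training data are fixed in advance. Let $\F(\A)$ consist of all prefixes of these lists. Shattering $d$ points requires $2^d\le M(d+1)$, so $d=O(\log 2M)$.
\item Let $\F(\A)$ consist of all nonempty sets of at most $K$ passwords, so that $d\le K$. This covers every attacker with at most $K$ guesses.
\end{itemize}

Fix a retention target $\alpha\in(0,1]$, a slack $\eta\in(0,\frac12]$, and $\epsilon,\delta\in(0,1)$. Put
\[
\Lambda=r\Bigl(1+\ln\frac2\alpha\Bigr),\qquad R=\Bigl\lfloor\frac{4\Lambda}\epsilon\Bigr\rfloor+1,\qquad\gamma=\frac{\alpha\min\{\epsilon,\eta\}}{16}.
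\]
We use the standard uniform convergence bound (see~\cite{LLS}). For some $s=O((d+\log(R/\delta))/\gamma^2)$, with probability at least $1-\delta/R$, the frequencies in $s$ samples under $\A$ are within $\gamma$ of $Z(\A)$ and of $\Pr[\ell(\A)\in G]$ for all $G\in\F(\A)$.

\begin{algorithm}[ht]
\caption{CrackAndBan}\label{alg:crack}
\begin{algorithmic}
\State $\A_0\gets\PS$
\For{$i=0,\dots,R-1$}
\State Draw $s$ samples under $\A_i$, and let $\hat z$ be the fraction who register
\If{$\hat z<(1-3\eta/4)\alpha$} \textbf{break} \EndIf
\State Let $\hat P(G)$ be the fraction of the registered samples that lie in $G$
\If{$\hat P(G)\le\epsilon/2$ for all $G\in\F(\A_i)$} \Return $\A_i$ \EndIf
\State Let $G_i\in\F(\A_i)$ maximize $(\hat P(G)-\epsilon/2)/|G|$, and let $\tau_i$ be the maximum
\State $\A_{i+1}\gets\A_i\setminus G_i$
\EndFor
\State \Return the $\A_i$ with the least $\tau_i$, among rounds in which $\tau_i$ was defined
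\end{algorithmic}
\end{algorithm}

In the first example, $G_i$ can be found from the positions of the sampled passwords in the $M$ lists. In the second, it can be taken to be the $j$ most frequent sampled passwords for some $j\le K$, so it is found by sorting.

\begin{theorem}\label{thm:sampling}
Let $\D$ have patience $r$. Algorithm~\ref{alg:crack} uses at most $Rs$ samples and bans at most $R$ dictionaries. With probability at least $1-\delta$ its output $\Ah$ satisfies $Z(\Ah)\ge(1-\eta)\alpha$, and
\[
\Pr[G\mid\Ah]\ \le\ \frac{2\Lambda}\eta\;p(|G|,\A)+\epsilon
\]
for every $G\in\F(\Ah)$ and every policy $\A$ with $Z(\A)\ge\alpha$.
\end{theorem}

The key point is that patience limits the total success of the banned dictionaries.

\begin{claim}\label{clm:budget}
If rounds $0,\dots,t-1$ each ban a dictionary and $Z(\A_i)\ge\alpha/2$ for all $i<t$, then $\sum_{i<t}\Pr[G_i\mid\A_i]\le\Lambda$.
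\end{claim}
\begin{proof}
Let $\Psi_i=\E[\rem(\ell,\A_i)]$. By \eqref{eq:patience}, $\Psi_i\le rZ(\A_i)\le r$. A user whose password lies in $G_i$ loses at least one remaining attempt, so $\Psi_i-\Psi_{i+1}\ge Z(\A_i)\Pr[G_i\mid\A_i]$. Hence
\[
\sum_{i<t}\Pr[G_i\mid\A_i]\le\sum_{i<t}\frac{\Psi_i-\Psi_{i+1}}{\max\{\alpha/2,\Psi_i/r\}}\le\int_0^r\frac{dx}{\max\{\alpha/2,x/r\}}=\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Each round uses fresh samples. So with probability at least $1-\delta$ all frequencies in all rounds are accurate to within $\gamma$, and we assume this from now on. In a round that does not break, $Z(\A_i)\ge(1-\eta)\alpha\ge\alpha/2$ and $\hat z\ge5\alpha/8$. In such a round, for all $G\in\F(\A_i)$,
\[
\bigl|\hat P(G)-\Pr[G\mid\A_i]\bigr|\le2\gamma/\hat z\le\epsilon/4 .
\]
If the algorithm returns from inside the loop, the theorem follows at once. Otherwise every round that does not break has $\tau_i>0$ and
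\begin{equation}\label{eq:round}
\Pr[G_i\mid\A_i]\ge\tau_i|G_i|+\epsilon/4,\qquad \Pr[G\mid\A_i]\le\tau_i|G|+\epsilon\quad\text{for all }G\in\F(\A_i).
\end{equation}
By Claim~\ref{clm:budget} there are at most $4\Lambda/\epsilon<R$ such rounds. So the loop breaks in some round $t$, where $Z(\A_t)<(1-\eta/2)\alpha$. We have $t\ge1$, since everyone registers under $\A_0$.

Let $\tau=\min_{i<t}\tau_i$ and $W=\bigcup_{i<t}G_i$. Claim~\ref{clm:budget} and \eqref{eq:round} give $\tau|W|\le\Lambda$. Now let $Z(\A)\ge\alpha$. A user whose password under $\A$ lies outside $W$ also registers under $\A_t=\PS\setminus W$. Thus $Z(\A_t)\ge\alpha(1-\Pr[W\mid\A])$, and so $\Pr[W\mid\A]>\eta/2$.

Let $G\in\F(\Ah)$ and $k=|G|$. If $k>|W|$, then $p(k,\A)>\eta/2$ and the claimed bound exceeds $1$. Otherwise the $k$ most popular passwords of $W$ under $\A$ show that
\[
p(k,\A)\ge\frac k{|W|}\cdot\frac\eta2\ge\frac{\eta\,\tau k}{2\Lambda}.
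\]
By \eqref{eq:round} we have $\Pr[G\mid\Ah]\le\tau k+\epsilon$, which completes the proof.
\end{proof}

\section{Discussion}

\noindent\textbf{Which goal should be optimized?} When patience is small and the policy may be any blocklist, the choice of objective matters little. Min-entropy is easy to optimize, and it approximately optimizes every $p(k,\A)$, the expected number of guesses, and Shannon entropy as well.

\smallskip
\noindent\textbf{Choosing the rules.} Blocki et al.\ take the rules as given. Theorem~\ref{thm:sampling} suggests one source for them: use the dictionaries of the attacks we can run as negative rules. The resulting guarantee covers only attacks in the chosen class, but the policy it is compared with need not be built from these rules.

\smallskip
\noindent\textbf{Limitations.} We have run no experiments, and the patience of real users would have to be measured. A blocklist can be harder to explain to users than a composition rule. Our attacker also has no information about individual users.

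\smallskip
\noindent\textbf{Open Questions.}
\begin{enumerate}
\item When the optimum is not small, where between $r$ and $r+1$ do the two thresholds of Section~\ref{sec:main} lie?
\item Most of the competing policies in Theorem~\ref{thm:impossible} have very low retention. Does the bound persist when they must retain most users?
\item Is the factor $\log(2/\alpha)/\eta$ in Theorem~\ref{thm:sampling} necessary when the number of samples may not depend on $k$?
\end{enumerate}

\appendix
\section{Missing Proofs}

\noindent\textbf{Reminder of Theorem~\ref{thm:hard}.} \emph{Fix an integer $r\ge2$ and $0<\epsilon<1$. Given lists of length at most $r$, an integer $k$ and $0<\theta\le\epsilon$, it is NP-hard to tell whether some policy has $p(k,\A)\le\theta$ and $Z(\A)\ge1-\epsilon$, or every policy has $p(k,\A)>(r-\epsilon)\theta$.}

\begin{proof}
Let $T$ be a large integer constant, depending only on $r$ and $\epsilon$. Put $h=rT-r+1$. Call a password \emph{heavy} under a policy if at least $h$ users choose it.

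\medskip
\noindent\emph{Fuses.} A fuse has disjoint layers of passwords $Y_1,\dots,Y_t$, where $t\ge r$ and $|Y_i|=rT+i$. Each of its passwords has $T$ \emph{residents}, who list it first. Number the $T|Y_i|$ residents of $Y_i$ consecutively, and index each layer from $0$. After her own password, resident $u$ of $Y_i$ lists the password of index $u\bmod|Y_j|$ in $Y_j$, for $j=i+1,\dots,\min\{i+r-1,t\}$ in this order.

The \emph{head} of the fuse is $Y_1\cup\dots\cup Y_{r-1}$. Its size $B$ depends only on $r$ and $T$. The passwords of $Y_t$ are \emph{outlets}. Their residents have lists of length one, which we extend below, using each outlet at most once. A fuse is \emph{burnt} if all its passwords are banned.

\medskip
\noindent\emph{Observation 1. If the head of a fuse is banned and the fuse has no heavy password, then it is burnt.}

Indeed, let $j\ge r$ and suppose that all layers before $Y_j$ are banned. For $1\le d\le r-1$, each password of $Y_j$ is listed by at least
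\[
\Bigl\lfloor\frac{T|Y_{j-d}|}{|Y_j|}\Bigr\rfloor=\Bigl\lfloor T-\frac{Td}{|Y_j|}\Bigr\rfloor\ge T-1
\]
residents of $Y_{j-d}$, and all their earlier entries are banned. If this password were allowed, it would have at least $T+(r-1)(T-1)=h$ users. So $Y_j$ is banned, and the observation follows by induction.

\medskip
\noindent\emph{The circuit.} Take an instance $(U,\Sets,s)$ of (H1) with $c=rBT$. Set $k=cs$ and $M=2rk$. Write
\[
f(\xi)=\bigvee_{S\in\Sets}\ \bigwedge_{e\in S}\xi_e
\]
as a circuit of binary AND and OR gates whose output is a gate, using $f\vee f$ if necessary. For $X\subseteq U$, let $\xi^X$ be the assignment with $\xi_e=1$ exactly when $e\notin X$. Then $f(\xi^X)=0$ if and only if $X$ is a hitting set.

Take $M$ copies of this circuit that share their inputs and are otherwise disjoint. Give every node its own fuse. We say that node $a$ \emph{aims at} a password $x$ when we append $x$ to the lists of the residents of $r$ unused outlets of $a$. If $a$ is burnt, then $x$ is either banned or heavy. Connect the fuses as follows, for every password $x$ in the head of a node $g$.
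\begin{itemize}
\item If $g$ is an input, add $rT$ users with the list $(x)$.
\item If $g=a\vee b$, let both $a$ and $b$ aim at $x$.
\item If $g=a\wedge b$ and $r\ge3$, take $r$ unused outlets $y_1,\dots,y_r$ of $a$ and $r$ new passwords $v_1,\dots,v_r$, called \emph{relays} of $g$. The residents of $y_i$ get the list $(y_i,v_i,x)$, and $b$ aims at every $v_i$.
\item If $g=a\wedge b$ and $r=2$, create $2T$ new relays. For each such relay $v$, add one user with the list $(v,x)$. Append $v$ to the lists of $T-1$ residents of an unused outlet of $a$, and of $T-1$ residents of an unused outlet of $b$.
\end{itemize}
All lists have length at most $r$. Each wire uses a constant number of outlets, so fuses of polynomial length have enough of them.

Call a node \emph{clean} if neither its fuse nor its relays contain a heavy password.

\medskip
\noindent\emph{Observation 2. A clean input is burnt. A clean OR gate with a burnt child is burnt. A clean AND gate with two burnt children is burnt.}

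For the AND gate, an allowed relay would have at least $rT$ users if $r\ge3$, and $2T-1=h$ users if $r=2$. So its relays are banned. In all three cases an allowed head password would then have at least $rT$ users. So the head is banned, and Observation~1 applies.

\medskip
\noindent\emph{Parameters.} Let $P_0$ be the number of passwords outside the $M$ output fuses. It does not depend on the length of those fuses. Give them a common polynomial length, large enough that their total number of passwords $P$ satisfies
\[
P\ge2rT(P_0+k).
\]
Each password of an output fuse is listed first by $T$ users, and every other password by at most $(r+1)T$ users. Hence $n\le TP+(r+1)TP_0\le(T+1)P$. Set
\[
\theta=\frac{(T+1)k}{TP}\le\frac1T .
\]

\medskip
\noindent\emph{Completeness.} Let $X$ be a hitting set with $|X|\le s$, and evaluate all nodes on $\xi^X$. Ban the fuses of the nodes with value $1$. If $r\ge3$, ban the relays of $g=a\wedge b$ when $b$ has value $1$. If $r=2$, ban them when $g$ has value $1$. Allow everything else.

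All residents of an allowed fuse keep their first choice. An allowed relay has at most $T$ users. For $r\ge3$ these are the residents of one outlet of $a$. For $r=2$ they are its own user and $T-1$ users from at most one child.

No outside user reaches the head of a gate with value $0$. For an OR gate, both children are allowed. For an AND gate with $r\ge3$, either $y_i$ or $v_i$ is allowed. For an AND gate with $r=2$, the relays are allowed.

So every password has at most $T$ users, except for the at most $Bs$ head passwords of the inputs in $X$, which have $(r+1)T$. Any $k$ passwords therefore have at most $kT+rTBs=(T+1)k$ users. Since $f(\xi^X)=0$, all output fuses are allowed and at least $TP$ users register. Thus $p(k,\A)\le\theta$ and $Z(\A)\ge\frac T{T+1}$.

\medskip
\noindent\emph{Soundness.} Suppose that there is no hitting set of size less than $k$, and let $\A$ be any policy. If at least $k$ passwords are heavy, then
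\[
p(k,\A)\ge\frac{kh}{(T+1)P}=\frac{hT}{(T+1)^2}\,\theta .
\]
Otherwise the set $X$ of inputs that are not clean has size less than $k$, so $f(\xi^X)=1$. In all but at most $k$ copies of the circuit, every gate is clean. In such a copy, Observation~2 and induction show that every node with value $1$ on $\xi^X$ is burnt, including the output. Therefore
\[
|\A|\le P_0+\frac{kP}M\le\frac Pr .
\]
Since $k\le P/r$, it follows that
\[
p(k,\A)\ge\frac{rk}P=\frac{rT}{T+1}\,\theta .
\]
Both factors tend to $r$ as $T\to\infty$. Choosing $T\ge1/\epsilon$ so large that both exceed $r-\epsilon$ proves the theorem.
\end{proof}

\end{document}
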